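# A chi-square comparison for martingale ratios under Bernstein's condition, with exact bounds for continuous martingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** De la Peña's inequality and its Hölder variants bound the probability that the ratio of a martingale to its conditional variance is at least $x$ by $\ell^{1/p}$, where $\ell$ is a value of the Laplace transform of that variance. We identify the function that should replace this power. For continuous local martingales it is exactly $\Gamma_p(\ell)=G(G^{-1}(\ell)/p)$, where $G$ is the chi-square tail with one degree of freedom. For discrete time martingales satisfying the conditional Bernstein condition with constant $c$, we prove a bound strictly smaller than $\ell^{1/p}$ for all $c,x>0$, $p>1$ and $0<\ell<1$. In that class the best possible bound lies between $(1+2cx)^{-1}\Gamma_p(\ell)$ and $[1+Ccx\log(e+1/(cx))]\Gamma_p(\ell)$, with an absolute constant $C$ that we do not compute. The method also improves the ratio inequality for conditionally symmetric variables, without moment assumptions.

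*Key words and phrases.* Self-normalized martingales, Bernstein's condition, last passage time, sharp inequalities.

## 0. Introduction

De la Peña (1999) extended Bernstein's inequality to the ratio of a martingale to its conditional variance. His bound is the square root of a Laplace transform of the variance. Following Caballero, Fernández and Nualart (1998), he also explained how to replace the square root by a $p$th root. Bounds of this form were later proved for other classes of martingales by Bercu and Touati (2008) and Fan and Wang (2019). To our knowledge they remain the best general bounds in terms of the Laplace transform. Here we improve the inequality under its original hypotheses and determine how far it can be improved.

Earlier refinements go in other directions. Fan, Grama and Liu (2015) take the number of summands into account, and Howard, Ramdas, McAuliffe and Sekhon (2020) enlarge the event to a line crossing. Gaussian prefactors of the kind found by Talagrand (1995) were obtained for martingales by Bentkus (2004) and Pinelis (2006), under deterministic constraints on the differences. Fan, Grama and Liu (2013) obtained them under Bernstein's condition when the conditional variance is nearly constant. We place no restriction on the law of the conditional variance.

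Our starting point is a property of Brownian motion $W$. The last time at which $W_t=xt$ has the law of $Z^2/x^2$, with $Z$ standard normal. If $W_\tau\ge x\tau$ at a stopping time $\tau$, then this last time is at least $\tau$ plus a fresh copy of $Z^2/x^2$. This is an instance of the comparison of potentials underlying Rost (1971). We show that a version of it holds in discrete time, with no loss in Bernstein's exponent.

Section 1 states the discrete time results and compares them with the known ones. Section 2 collects two general facts, and Section 3 constructs the supermartingales we need. The results of Section 1 are proved in Section 4. Section 5 gives the exact inequality for continuous martingales, and its proof uses only Section 2. Section 6 treats conditionally symmetric variables.

## 1. New inequalities for ratios

Let $\{d_j,\mathscr F_j\}$ be a martingale difference sequence with finite conditional variances $\sigma_j^2=E(d_j^2\mid\mathscr F_{j-1})$. Put $M_n=\sum_{j\le n}d_j$ and $V_n^2=\sum_{j\le n}\sigma_j^2$. Bernstein's condition with constant $c>0$ is

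$$E(|d_j|^k\mid\mathscr F_{j-1})\le \frac{k!}{2}\,\sigma_j^2c^{k-2}\quad\text{a.s.},\qquad k=3,4,\dots. \tag{1.1}$$

It holds in particular if $|d_j|\le c$. Fix $x>0$ and write

$$H=\frac{x^2}{1+cx+\sqrt{1+2cx}}.$$

We first recall the known result.

**THEOREM 1.1** [de la Peña (1999)]. *Assume (1.1). For every event $A\subset\{M_n\ge xV_n^2\}$ and all $p>1$, $v>0$,*

$$P(A)\le\big(E[e^{-(p-1)HV_n^2}1_A]\big)^{1/p}, \tag{1.2}$$

$$P(M_n\ge xV_n^2,\ V_n^2\ge v\text{ for some }n)\le e^{-Hv}. \tag{1.3}$$

With $p=2$ this is Theorem 1.2B of that paper. The argument of its Appendix gives the other values of $p$. Both bounds follow from $E[e^{HV_n^2}1_A]\le1$ and its version for stopping times.

For $\varepsilon\ge0$, let $Y_\varepsilon$ have density on $(0,\infty)$ proportional to $e^{-y/2}\rho_\varepsilon(y)$, where

$$\rho_\varepsilon(y)=\frac1{\varepsilon+\sqrt{\varepsilon^2+y}}.$$

Let $G_\varepsilon(y)=P(Y_\varepsilon\ge y)$ for real $y$. Thus $Y_0$ has the law of $Z^2$. For $p>1$ and $0<\ell\le1$, define

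$$\Gamma_{p,\varepsilon}(\ell)=G_\varepsilon\Big(\frac1p\,G_{\varepsilon\sqrt p}^{-1}(\ell)\Big),\qquad \Gamma_p=\Gamma_{p,0}.$$

The inverse takes values in $[0,\infty)$, and we set $\Gamma_{p,\varepsilon}(0)=0$. These functions are increasing.

**THEOREM 1.2A.** *There is an absolute constant $K\ge1$ with the following property. Assume (1.1) and put $\varepsilon=Kcx$. For every stopping time $\tau$ and every event $A\subset\{\tau<\infty,\ M_\tau\ge xV_\tau^2\}$,*

$$E\big[G_\varepsilon(y-2HV_\tau^2)1_A\big]\le G_\varepsilon(y),\qquad y\ge0. \tag{1.4}$$

If $Y_\varepsilon$ is independent of everything else, (1.4) reads

$$P(A,\ 2HV_\tau^2+Y_\varepsilon\ge y)\le P(Y_\varepsilon\ge y).$$

From it we obtain our replacement for Theorem 1.1.

**THEOREM 1.2B.** *In the setting of Theorem 1.2A, for all $p>1$ and $v>0$,*

$$P(A)\le\Gamma_{p,\varepsilon}\big(E[e^{-(p-1)HV_\tau^2}1_A]\big), \tag{1.5}$$

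$$P(M_n\ge xV_n^2,\ V_n^2\ge v\text{ for some }n)\le G_\varepsilon(2Hv). \tag{1.6}$$

The next proposition shows that these bounds improve (1.2) and (1.3) whatever the value of $K$.

**PROPOSITION 1.1.** *For $\varepsilon\ge0$, $p>1$, $0<\ell<1$ and $y>0$,*

$$\Gamma_{p,\varepsilon}(\ell)<\ell^{1/p},\qquad G_\varepsilon(y)<e^{-y/2}. \tag{1.7}$$

*There is an absolute constant $C$ such that, for $\varepsilon>0$ and $\kappa(\varepsilon)=1+C\varepsilon\log(e+1/\varepsilon)$,*

$$\Gamma_{p,\varepsilon}(\ell)\le\kappa(\varepsilon)\Gamma_p(\ell),\qquad G_\varepsilon(y)\le\kappa(\varepsilon)G_0(y). \tag{1.8}$$

There is also a matching lower bound.

**THEOREM 1.3.** *Fix $c,x>0$, $p>1$ and $0<\ell<1$. Let $P^*(\ell)$ be the supremum of $P(M_n\ge xV_n^2)$ over all $n$ and all martingales satisfying (1.1) and $Ee^{-(p-1)HV_n^2}\le\ell$. Then, with an absolute constant $C$,*

$$\frac1{1+2cx}\le\frac{P^*(\ell)}{\Gamma_p(\ell)}\le1+Ccx\log\Big(e+\frac1{cx}\Big). \tag{1.9}$$

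**REMARK 1.1.** Since $G_0(y)\sim\sqrt{2/(\pi y)}\,e^{-y/2}$ as $y\to\infty$, for fixed $p$ we have

$$\Gamma_p(\ell)\sim\frac{\sqrt p\;\ell^{1/p}}{(\pi\log(1/\ell))^{(p-1)/(2p)}},\qquad \ell\to0. \tag{1.10}$$

Thus (1.2) loses an unbounded logarithmic factor, while (1.5) has the correct order for every fixed $cx$. As $cx\to0$, the bound (1.5) is asymptotically exact, uniformly in $\ell$ and $p$.

**REMARK 1.2.** We have not computed $K$, and we do not know whether the logarithm in (1.9) is needed. Theorem 1.3 does not determine the dependence on $cx$ as $cx\to\infty$.

## 2. General comparison facts

Let $\phi_t$ be the $N(0,t)$ density. The resolvent formula $\int_0^\infty\mu e^{-\mu^2t/2}\phi_t(w)\,dt=e^{-\mu|w|}$ and the semigroup property give, for $\mu>0$ and $r\ge0$,

$$\int_r^\infty\mu e^{-\mu^2t/2}\phi_t(w)\,dt=e^{-\mu^2r/2}\,Ee^{-\mu|w+\sqrt rZ|}. \tag{2.1}$$

At $w=0$ the left side equals $G_0(\mu^2r)$.

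**LEMMA 2.1.** *If $b\ge0$ is nondecreasing, $\mu>0$ and $w\ge0$, then*

$$e^{\mu w}\int_0^\infty b(t)e^{-\mu^2t/2}\phi_t(w)\,dt\ge\int_0^\infty b(t)e^{-\mu^2t/2}\phi_t(0)\,dt.$$

**PROOF.** For $b=1_{[r,\infty)}$, use (2.1) and the triangle inequality. Any other $b$ agrees almost everywhere with a positive mixture of these indicators. □

The second fact turns a comparison of tails into a bound on a Laplace transform.

**LEMMA 2.2.** *Let $A$ be an event and $X,Y\ge0$ random variables, with $Y$ independent of $(X,1_A)$. Let $\gamma\ge0$ be integrable on $(0,\infty)$, and suppose that*

$$P(A,\ X+Y\ge y)\le\int_y^\infty\gamma(t)\,dt,\qquad y\ge0.$$

*If $P(A)=\int_{y_0}^\infty\gamma(t)\,dt$ with $y_0\ge0$, then for all $\theta>0$,*

$$E[e^{-\theta X}1_A]\;Ee^{-\theta Y}\ge\int_{y_0}^\infty e^{-\theta t}\gamma(t)\,dt.$$

**PROOF.** For $z\ge0$,

$$e^{-\theta y_0}-e^{-\theta z}\le\int_{y_0}^\infty\theta e^{-\theta y}1(z\ge y)\,dy.$$

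Put $z=X+Y$ and integrate over $A$. The hypothesis and Fubini's theorem give

$$e^{-\theta y_0}P(A)-E[e^{-\theta(X+Y)}1_A]\le\int_{y_0}^\infty(e^{-\theta y_0}-e^{-\theta t})\gamma(t)\,dt.$$

The terms containing $e^{-\theta y_0}$ cancel. □

## 3. New supermartingales

We will multiply the usual exponential supermartingale by a corrected heat kernel. Solutions of the heat equation were used for boundary crossing by Robbins and Siegmund (1970). Expanding a Gaussian kernel one step at a time is Lindeberg's method, as in Bolthausen (1982). Armstrong and Zeitouni (2016) use self-similar test functions for local estimates of controlled martingales.

The difficulty here is that exponential tilting changes the mean and variance of each difference by unknown amounts. We will pay for these changes with the mass that the exponential supermartingale loses at the same step.

**DEFINITION 3.1.** Let $L\ge1$, $h\ge0$ and $\bar h=h(1+h)^2$. A pair of random variables $(R,\xi)$ with $R\ge0$ is an *$L$-step of length $h$* if $\delta=1-ER\ge0$ and

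$$E[R(1+|\xi|)^7]\le Le^{-h/L},\qquad E[R|\xi|^3(1+|\xi|)^4]\le Lh, \tag{3.1}$$

$$|E[R\xi]|\le\delta^{2/3}(L\bar h)^{1/3},\qquad |E[R\xi^2]-h|\le\delta^{1/3}(L\bar h)^{2/3}. \tag{3.2}$$

**LEMMA 3.1.** *For each $L$ there is $K_0(L)\ge1$ such that, for every $D\ge K_0(L)$, there is a continuous function $U$ on $\mathbb R\times[D^2,\infty)$ satisfying*

$$U(0,t)=\frac1{D+\sqrt t},\qquad U(w,t)\ge U(0,t)e^{-w^2/(2t)}, \tag{3.3}$$

*and, for every $L$-step of length $h$,*

$$E[R\,U(w+\xi,t)]\le U(w,t+h). \tag{3.4}$$

**PROOF.** Put $f(\eta)=e^{-\eta^2/2}$ and $g(\eta)=(1+\eta^2/4)^{-2}$. Let $B\ge1$ and $D\ge4B$. With $\eta=w/\sqrt t$, define

$$U(w,t)=\frac{\alpha(t)}{\sqrt t}f(\eta)+\frac Bt\,g(\eta),\qquad \alpha(t)=\frac{\sqrt t}{D+\sqrt t}-\frac B{\sqrt t}.$$

Since $g\ge f$ and $g(0)=f(0)=1$, we have (3.3). In this proof, constants $C$ depend only on $L$, and not on $B$ or $D$.

For $t\ge D^2$ we have $B\le\sqrt t/4$ and

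$$\tfrac14\le\alpha\le1,\qquad \tfrac18Dt^{-3/2}\le\alpha'\le Ct^{-1},\qquad|\alpha''|\le Ct^{-2}.$$

For $F\in\{f,g\}$, direct differentiation gives

$$\sum_{j=0}^3|F^{(j)}|+|\eta F'|+\eta^2|F''|+\frac{|F'|^3}{F^2}+\frac{|F''|^{3/2}}{F^{1/2}}\le Cg. \tag{3.5}$$

We also have $g(\eta+z)\le(1+|z|)^4g(\eta)$.

*Long steps.* By the mean value theorem,

$$f(\eta+\xi/\sqrt t)\le f(\eta)+Ct^{-1/2}(1+|\xi|)^5g(\eta).$$

As $B\ge1$, it follows that $U(w+\xi,t)\le C(1+|\xi|)^5U(w,t)$. Moreover, $tU(w,t)$ is nondecreasing in $t$, so $U(w,t)\le(1+h)U(w,t+h)$. By (3.1), the left side of (3.4) is therefore at most $C(1+h)e^{-h/L}U(w,t+h)$. This proves (3.4) for $h\ge h_0$, where $h_0$ depends only on $L$.

*Short steps.* Let $h\le h_0$ and $F\in\{f,g\}$. Taylor's formula and (3.1) give

$$E[RF(\eta+\xi/\sqrt t)]\le(1-\delta)F+\frac{F'}{\sqrt t}E[R\xi]+\frac{F''}{2t}E[R\xi^2]+Cht^{-3/2}g,$$

where the functions on the right are evaluated at $\eta$. Put $\beta=L\bar ht^{-3/2}$, so that $\beta\le Cht^{-3/2}$. By (3.2) and Young's inequality,

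$$\frac{|F'|}{\sqrt t}\,|E[R\xi]|\le\frac23\delta F+\frac\beta3\frac{|F'|^3}{F^2},\qquad
\frac{|F''|}{t}\,|E[R\xi^2]-h|\le\frac13\delta F+\frac{2\beta}3\frac{|F''|^{3/2}}{F^{1/2}}.$$

The term $-\delta F$ absorbs both multiples of $\delta F$. Hence, by (3.5),

$$E[RF(\eta+\xi/\sqrt t)]\le F+\frac h{2t}F''+Cht^{-3/2}g.$$

Applying this to both terms of $U$ and using $B\le\sqrt t$, we get

$$E[R\,U(w+\xi,t)]\le U+\tfrac12hU_{ww}+Cht^{-2}g(\eta).$$

For $t\le t'\le t+h$ we have $g(w/\sqrt{t'})\le(1+h_0)^2g(\eta)$. Together with (3.5) and the bounds on $\alpha$, this gives $|U_{tt}(w,t')|\le Ct^{-5/2}g(\eta)$. Expanding in time, we obtain a constant $C_1=C_1(L)$ such that

$$U(w,t+h)-E[R\,U(w+\xi,t)]\ge h\big(U_t-\tfrac12U_{ww}-C_1t^{-2}g(\eta)\big). \tag{3.6}$$

The function $t^{-1/2}f(w/\sqrt t)$ solves the heat equation, so

$$U_t-\tfrac12U_{ww}\ge t^{-2}\big(\tfrac18Df+Bg_1\big),\qquad g_1=-g-\tfrac12\eta g'-\tfrac12g''.$$

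As $|\eta|\to\infty$, $g_1/g\to1$. Since $f$ is positive, there is an absolute constant $C_2\ge1$ with $C_2f+g_1\ge g/2$ everywhere. Take $B=\max(1,2C_1)$ and $K_0=8C_2B$. For $D\ge K_0$ the right side of (3.6) is nonnegative. □

**THEOREM 3.1.** *Let $\{w_n\}$ be adapted and $\{u_n\}$ predictable and nondecreasing, with $w_0=u_0=0$. Let $0<\mu\le\nu$ and*

$$\mathscr E_n=\exp\{\nu w_n+\mu^2u_n/2\}.$$

*Suppose that, conditionally on $\mathscr F_{n-1}$, the pair $(\mathscr E_n/\mathscr E_{n-1},\,w_n-w_{n-1})$ is an $L$-step of length $u_n-u_{n-1}$. Then for every $\varepsilon\ge K_0(L)\mu$, every stopping time $\tau$ and every event $A\subset\{\tau<\infty,\ w_\tau\ge0\}$,*

$$E[G_\varepsilon(y-\mu^2u_\tau)1_A]\le G_\varepsilon(y),\qquad y\ge0.$$

**PROOF.** Use Lemma 3.1 with $D=\varepsilon/\mu$. For $T\ge0$, put

$$N_n=\mathscr E_n\,U(w_n,D^2+T-u_n)\quad\text{if }u_n\le T,$$

and $N_n=0$ otherwise. Since $u_n$ is $\mathscr F_{n-1}$-measurable, (3.4) shows that $N_n$ is a nonnegative supermartingale. Optional stopping and Fatou's lemma give

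$$E[N_\tau1_A]\le U(0,D^2+T).$$

Multiply by $e^{-\mu^2T/2}$ and integrate over $T\ge v$, where $v=y/\mu^2$. The result is

$$E[e^{\nu w_\tau}J(w_\tau,v-u_\tau)1_A]\le J(0,v),\qquad J(w,r)=\int_{r^+}^\infty e^{-\mu^2t/2}U(w,D^2+t)\,dt. \tag{3.7}$$

Now use (3.3) and apply Lemma 2.1 to the nondecreasing function

$$b(t)=\frac{\sqrt{2\pi t}}{D+\sqrt t}\,1(t\ge D^2+r^+).$$

Since $\nu\ge\mu$, we get $e^{\nu w}J(w,r)\ge J(0,r)$ for $w\ge0$. Finally, $U(0,D^2+t)=\mu\rho_\varepsilon(\mu^2t)$, so $J(0,r)=J(0,0)G_\varepsilon(\mu^2r)$. Dividing (3.7) by $J(0,0)$ finishes the proof. □

## 4. Proofs of the results in Section 1

Replacing $d_j$ by $d_j/c$ and $x$ by $cx$ changes neither the event $\{M_n\ge xV_n^2\}$ nor the variable $HV_n^2$. We therefore take $c=1$. In this section $C$ denotes absolute constants. Put

$$s=\sqrt{1+2x},\qquad\lambda=1-\frac1s,\qquad\psi(z)=\frac{z^2}{2(1-z)}=\frac12\sum_{k\ge2}z^k.$$

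Then

$$\psi(\lambda)=\frac{s\lambda^2}2,\quad\psi'(\lambda)=x,\quad\psi''(\lambda)=s^3,\quad\psi'''(\lambda)=3s^4,\quad H=\lambda x-\psi(\lambda)=\frac{(s-1)^2}2.$$

**LEMMA 4.1.** *There is an absolute constant $L$ with the following property. Suppose that $Ed=0$, $Ed^2=\sigma^2<\infty$ and $E|d|^k\le k!\sigma^2/2$ for $k\ge3$. Then*

$$R=e^{\lambda d-\sigma^2\psi(\lambda)},\qquad\xi=(d-x\sigma^2)/s$$

*form an $L$-step of length $h=s\sigma^2$.*

**PROOF.** Write $\xi=d/s-bh$, where $b=x/s^2\le1/2$. From $\sigma^3\le E|d|^3\le3\sigma^2$ we get $\sigma^2\le9$. If $s\le2$, then $h\le18$. If $s\ge2$, then $\lambda\ge1/2$. In both cases,

$$e^{-\sigma^2\psi(\lambda)}=e^{-\lambda^2h/2}\le Ce^{-h/8}.$$

Expanding the exponential gives $Ee^{\lambda d}\le1+\sigma^2\psi(\lambda)\le1+h$ and, for $j\ge2$,

$$E\big[e^{\lambda d}|d/s|^j\big]\le\frac{\sigma^2}{2s^j}\sum_{i\ge0}\frac{(i+j)!}{i!}\lambda^i=\frac{j!}2\,h.$$

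Thus $ER\le C(1+h)e^{-h/8}$ and $E[R|\xi|^j]\le Ch(1+h)^7e^{-h/8}$ for $3\le j\le7$. These estimates imply (3.1).

For (3.2), write $e^{\sigma^2\psi(z)}=\sum a_kz^k$. For $k\ge3$ we have $a_k\ge\sigma^2/2\ge|Ed^k|/k!$. Hence, for $|z|<1$,

$$e^{\sigma^2\psi(z)}-Ee^{zd}=\sum_{k\ge3}\Delta_kz^k,\qquad0\le\Delta_k\le2a_k.$$

Put $\pi_k=e^{-\sigma^2\psi(\lambda)}\Delta_k\lambda^k$. The identity $\psi(\lambda+\zeta/s)-\psi(\lambda)-x\zeta/s=s\psi(\zeta)$ gives, for $\zeta$ near zero,

$$E[Re^{\zeta\xi}]=e^{h\psi(\zeta)}-e^{-\zeta bh}\sum_{k\ge3}\pi_k\Big(1+\frac\zeta{\lambda s}\Big)^k.$$

Evaluate this identity and its first two derivatives at zero. With $z_k=h+k/(\lambda s)$, we find

$$\delta=\sum\pi_k\in[0,1],\qquad|E[R\xi]|\le\sum\pi_kz_k,\qquad|E[R\xi^2]-h|\le\sum\pi_kz_k^2. \tag{4.1}$$

Since $k^3\le\frac92k(k-1)(k-2)$ for $k\ge3$,

$$\sum\pi_k\Big(\frac k{\lambda s}\Big)^3\le\frac9{s^3}\,e^{-\sigma^2\psi(\lambda)}\big(e^{\sigma^2\psi}\big)'''(\lambda)=9(3h+3bh^2+b^3h^3).$$

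Therefore $\sum\pi_kz_k^3\le C\bar h$. Hölder's inequality applied to (4.1) gives (3.2). □

**PROOF OF THEOREM 1.2A.** In Theorem 3.1 take

$$w_n=\frac{M_n-xV_n^2}s,\qquad u_n=sV_n^2,\qquad\nu=s-1,\qquad\mu=\frac{s-1}{\sqrt s}.$$

Then $\mathscr E_n=\exp\{\lambda M_n-\psi(\lambda)V_n^2\}$ and $\mu^2u_n=2HV_n^2$. Lemma 4.1, applied to the conditional law of $d_n$, verifies the hypothesis. Since $\mu\le\nu\le x$, we may take $K=K_0(L)$. □

**PROOF OF THEOREM 1.2B.** We may assume $P(A)>0$. Choose $y_0\ge0$ with $P(A)=G_\varepsilon(y_0)$. Apply Lemma 2.2 with $X=2HV_\tau^2$ on $A$, $Y=Y_\varepsilon$, $\theta=(p-1)/2$ and $\gamma$ the density of $Y_\varepsilon$. This yields

$$E[e^{-(p-1)HV_\tau^2}1_A]\ge\frac{\int_{y_0}^\infty e^{-pt/2}\rho_\varepsilon(t)\,dt}{\int_0^\infty e^{-pt/2}\rho_\varepsilon(t)\,dt}=G_{\varepsilon\sqrt p}(py_0), \tag{4.2}$$

because $\rho_\varepsilon(t)=\sqrt p\,\rho_{\varepsilon\sqrt p}(pt)$. Applying $\Gamma_{p,\varepsilon}$ to both sides gives (1.5).

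For (1.6), let $\tau$ be the first $n$ with $M_n\ge xV_n^2$ and $V_n^2\ge v$. Use (1.4) with $A=\{\tau<\infty\}$ and $y=2Hv$. □

**PROOF OF PROPOSITION 1.1.** By the equality in (4.2), for $p\ge1$ and $y>0$,

$$-\frac1p\frac d{dy}\log G_{\varepsilon\sqrt p}(py)=\Big(\int_0^\infty e^{-t/2}\,\frac{\rho_\varepsilon(y+t/p)}{\rho_\varepsilon(y)}\,dt\Big)^{-1}.$$

As $\rho_\varepsilon$ is strictly decreasing, the right side exceeds $1/2$ and is strictly decreasing in $p$. Integration gives $G_\varepsilon(y)<e^{-y/2}$ and, for $p>1$, $G_\varepsilon(y)<G_{\varepsilon\sqrt p}(py)^{1/p}$. This is (1.7).

The function $m(y)=\sqrt y\,\rho_\varepsilon(y)$ is nondecreasing and at most $1$, and

$$G_\varepsilon(y)=E[m(Z^2)1(Z^2\ge y)]/Em(Z^2).$$

Consequently $G_0\le G_\varepsilon\le G_0/Em(Z^2)$. Since $m(Z^2)\ge|Z|/(2\varepsilon+|Z|)$,

$$1-Em(Z^2)\le C\varepsilon\log(e+1/\varepsilon),\qquad Em(Z^2)\ge\frac{P(|Z|\ge1)}{1+2\varepsilon}.$$

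Use both estimates when $\varepsilon\le1$, and the second when $\varepsilon>1$, to get $1/Em(Z^2)\le\kappa(\varepsilon)$. This proves the second part of (1.8). The first part follows from it, because $G_{\varepsilon\sqrt p}\ge G_0$ implies $G_{\varepsilon\sqrt p}^{-1}\ge G_0^{-1}$. □

**PROOF OF THEOREM 1.3.** The upper bound follows from (1.5) and (1.8). For the lower bound we construct an example in continuous time and then discretize it.

Let $S_t$ be a compound Poisson process with rate $1/2$ and exponential jumps of mean one. Put

$$X_t=(S_t-t/2)-xt=S_t-s^2t/2.$$

Let $\Lambda(I)$ be the expected number of zeros of $X$ in a set $I\subset[0,\infty)$. There is a unit atom at $0$. A zero preceded by exactly $k\ge1$ jumps can occur only at the time $2\Sigma_k/s^2$, where $\Sigma_k$ is the sum of the first $k$ jump sizes. Jump sizes and jump times are independent. So on $(0,\infty)$ the density of $\Lambda$ is

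$$\sum_{k\ge1}\frac{s^2}2\frac{(s^2t/2)^{k-1}e^{-s^2t/2}}{(k-1)!}\cdot\frac{(t/2)^ke^{-t/2}}{k!}=\frac s2e^{-(s+H)t}I_1(st)=\sqrt{\frac s{8\pi t}}\,e^{-Ht}j(st). \tag{4.3}$$

Here $I_1$ is the modified Bessel function and $j(y)=\sqrt{2\pi y}\,e^{-y}I_1(y)$. The standard formula $I_1(y)=(y/\pi)\int_{-1}^1e^{yz}\sqrt{1-z^2}\,dz$ gives

$$j(y)=\sqrt{2/\pi}\int_0^{2y}e^{-r}\sqrt{r(2-r/y)}\,dr,$$

so $j$ increases to $1$. The Laplace transform of $I_1$ gives, for $\theta\ge0$,

$$\widehat\Lambda(\theta):=\int_{[0,\infty)}e^{-\theta t}\Lambda(dt)=\frac12\Big(1+\frac a{\sqrt{a^2-s^2}}\Big),\qquad a=s+H+\theta.$$

Choose $v>0$ with $G_0(2pHv)=\ell$. Let $T$ be the first zero of $X$ in $[v,\infty)$, with $T=\infty$ if there is none. By the strong Markov property,

$$E[e^{-\theta T}1(T<\infty)]\;\widehat\Lambda(\theta)=\int_v^\infty e^{-\theta t}\Lambda(dt). \tag{4.4}$$

For $\theta=0$ we have $\widehat\Lambda(0)=s^2/(s^2-1)$, so $\Lambda((0,\infty))=s^{-2}\widehat\Lambda(0)$. Because $j$ is increasing, (4.3) and (4.4) give

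$$P(T<\infty)=\frac1{s^2}\,\frac{\Lambda([v,\infty))}{\Lambda((0,\infty))}\ge\frac{G_0(2Hv)}{s^2}=\frac{\Gamma_p(\ell)}{1+2x}. \tag{4.5}$$

From now on let $\theta=(p-1)H$. Then $a-s=pH$ and $a^2/(a+s)\ge s/2$, so $\widehat\Lambda(\theta)>\sqrt{s/(8pH)}$. Since $j\le1$, the right side of (4.4) is at most $\sqrt{s/(8pH)}\,G_0(2pHv)$. Hence

$$Ee^{-\theta T}<\ell. \tag{4.6}$$

To discretize, let $T_\beta$ be the first $t\ge v$ with $X_t=\beta$, where $\beta>0$. On $[v,\infty)$ the path of $X$ consists of segments of slope $-s^2/2$. Almost surely, only finitely many of them rise above $-1$, and none has an endpoint at height $0$. Thus $T_\beta\to T$ and $1(T_\beta<\infty)\to1(T<\infty)$ almost surely as $\beta\downarrow0$.

Fix $\beta$ and a horizon $N$, and put $h=N/n$. Let $\zeta_i$ be the size of the first jump of $S$ in $((i-1)h,ih]$, or zero if there is none. With $q=1-e^{-h/2}$, this variable has mean $q$ and variance $q(2-q)$. For $k\ge3$,

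$$E|\zeta_i-q|^k\le qk!+q^k\le q(1+q)k!.$$

It follows that the martingale differences

$$d_i=\frac{2-q}{2+2q}\,(\zeta_i-q)\,1(T_\beta>(i-1)h)$$

satisfy (1.1) with $c=1$, for the filtration of $S$ sampled at the times $ih$. As $n\to\infty$, almost surely,

$$V_n^2\to T_\beta\wedge N,\qquad M_n-xV_n^2\to X_{T_\beta\wedge N}.$$

The second limit equals $\beta>0$ on $\{T_\beta\le N\}$. Therefore

$$\liminf_nP(M_n\ge xV_n^2)\ge P(T_\beta\le N),\qquad Ee^{-\theta V_n^2}\to Ee^{-\theta(T_\beta\wedge N)}.$$

Choose $\beta$ small, then $N$ large, then $n$ large. By the strict inequality (4.6), the resulting martingales satisfy $Ee^{-\theta V_n^2}\le\ell$. So $P^*(\ell)\ge P(T<\infty)$, and (4.5) completes the proof. □

## 5. Continuous martingales

For continuous paths the problem has an exact solution, also for lines with a positive intercept. Fix $a\ge0$, and let $\bar\Phi$ be the standard normal tail. For $x>0$ define

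$$Q_x(v)=\int_v^\infty x\phi_t(a+xt)\,dt=\bar\Phi\Big(\frac{xv+a}{\sqrt v}\Big)+e^{-2ax}\,\bar\Phi\Big(\frac{xv-a}{\sqrt v}\Big),$$

with $Q_x(0)=e^{-2ax}$. The second expression follows from (2.1). It is the classical probability that Brownian motion reaches or exceeds $a+xt$ at some time $t\ge v$; see Robbins and Siegmund (1970).

The next result is a sharp form of Theorems 5.2 and 5.2A of de la Peña (1999), and of the inequality of Caballero, Fernández and Nualart (1998).

**THEOREM 5.1.** *Let $M$ be a continuous local martingale with $M_0=0$. Let $\tau$ be a stopping time and $A\subset\{\tau<\infty,\ M_\tau\ge a+x\langle M\rangle_\tau\}$ an event. Then*

$$E\big[G_0\big(x^2(v-\langle M\rangle_\tau)\big)1_A\big]\le Q_x(v),\qquad v\ge0. \tag{5.1}$$

*If $P(A)>0$, there is a unique $v\ge0$ with $P(A)=Q_x(v)$. For this $v$ and every $p>1$,*

$$E\big[e^{-(p-1)x^2\langle M\rangle_\tau/2}1_A\big]\ge e^{ax(\sqrt p-1)}\,Q_{x\sqrt p}(v). \tag{5.2}$$

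*For each $v\ge0$, one example gives equality in (5.2) for all $p>1$. In particular, when $a=0$,*

$$P(A)\le\Gamma_p\big(E[e^{-(p-1)x^2\langle M\rangle_\tau/2}1_A]\big), \tag{5.3}$$

*and equality is attained for every value of the expectation in $(0,1]$.*

**PROOF.** Fix $T>0$. By Itô's formula, the process $\phi_{T-\langle M\rangle_t}(a+xT-M_t)$, stopped when $\langle M\rangle$ reaches a level $r<T$, is a bounded martingale. Optional stopping, followed by $r\uparrow T$, gives

$$E\big[\phi_{T-\langle M\rangle_\tau}(a+xT-M_\tau)\,1(A,\ \langle M\rangle_\tau<T)\big]\le\phi_T(a+xT).$$

Put $w=M_\tau-a-x\langle M\rangle_\tau$ and $t=T-\langle M\rangle_\tau$. The kernel on the left equals $e^{xw-x^2t/2}\phi_t(w)$, and $w\ge0$ on $A$. Multiply by $x$, integrate over $T\ge v$ and apply Lemma 2.1. This proves (5.1).

Taking $v=0$ shows that $P(A)\le Q_x(0)$. Since $Q_x$ decreases strictly and continuously to zero, the required $v$ exists and is unique. Apply Lemma 2.2 with

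$$X=\langle M\rangle_\tau\ \text{on }A,\qquad Y=Z^2/x^2,\qquad\theta=(p-1)x^2/2,\qquad\gamma(t)=x\phi_t(a+xt).$$

Here $Ee^{-\theta Y}=p^{-1/2}$ and $e^{-\theta t}\phi_t(a+xt)=e^{ax(\sqrt p-1)}\phi_t(a+x\sqrt p\,t)$. This gives (5.2). When $a=0$ we have $Q_x(v)=G_0(x^2v)$, and (5.3) follows.

For equality, take $M$ to be a Brownian motion $W$, with

$$\tau=\inf\{t\ge v:W_t=a+xt\},\qquad A=\{\tau<\infty\}.$$

Let $\tau'=\inf\{t\ge v:W_t=a\}$. For $p\ge1$, Girsanov's theorem and the Laplace transform of a Brownian hitting time give

$$E[e^{-(p-1)x^2\tau/2}1_A]=e^{-ax}Ee^{-px^2\tau'/2}=e^{-ax-px^2v/2}\,Ee^{-x\sqrt p\,|a-W_v|}.$$

By (2.1), this equals $e^{ax(\sqrt p-1)}Q_{x\sqrt p}(v)$. The case $p=1$ shows that $P(A)=Q_x(v)$, and the cases $p>1$ give equality in (5.2). □

**REMARK 5.1.** The extremal example does not depend on $p$. For given $P(A)$ it therefore minimizes $E[F(\langle M\rangle_\tau)1_A]$ for every positive mixture $F$ of decreasing exponentials. This includes all negative powers.

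## 6. Conditionally symmetric variables

Theorem 3.1 also sharpens the case $\alpha=0$ of Theorem 6.2 in de la Peña (1999).

**THEOREM 6.1.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $\{d_i\}$ be adapted, with $\mathscr L(d_i\mid\mathscr F_{i-1})=\mathscr L(-d_i\mid\mathscr F_{i-1})$. Put $M_n=\sum_{i\le n}d_i$ and $[M]_n=\sum_{i\le n}d_i^2$. For $x>0$, a stopping time $\tau$ and an event $A\subset\{\tau<\infty,\ M_\tau\ge x[M]_\tau\}$,*

$$E[G_{\varepsilon_0}(y-x^2[M]_\tau)1_A]\le G_{\varepsilon_0}(y),\qquad y\ge0, \tag{6.1}$$

$$P(A)\le\Gamma_{p,\varepsilon_0}\big(E[e^{-(p-1)x^2[M]_\tau/2}1_A]\big),\qquad p>1. \tag{6.2}$$

By Proposition 1.1, the function in (6.2) is strictly below the $p$th root on $(0,1)$. It is also at most an absolute multiple of the exact continuous time bound $\Gamma_p$.

**PROOF.** We reveal the size of each difference before its sign. This device is used in Lemma 6.1 of de la Peña (1999), where it is traced to Hitczenko and Wang. Let $\mathscr H_n=\sigma(\mathscr F_n,|d_{n+1}|)$. Given $\mathscr H_{n-1}$, the variable $d_n$ equals $\pm|d_n|$ with equal probabilities.

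Apply Theorem 3.1 to this filtration with

$$w_n=xM_n-x^2[M]_n,\qquad u_n=x^2[M]_n,\qquad\mu=\nu=1.$$

With $h=x^2d_n^2$, the step is $R=e^{\pm\sqrt h-h/2}$ and $\xi=\pm\sqrt h-h$. The bounds $R\le e^{1-h/4}$ and $|\xi|\le\sqrt h+h$ give (3.1). Furthermore,

$$\delta=1-e^{-h/2}\cosh\sqrt h,\qquad E[R\xi]=e^{-h/2}\big(\sqrt h\sinh\sqrt h-h\cosh\sqrt h\big),$$

$$E[R\xi^2]=e^{-h/2}\big((h+h^2)\cosh\sqrt h-2h^{3/2}\sinh\sqrt h\big).$$

The quantity $\delta$ is positive for $h>0$, is asymptotic to $h^2/12$ at zero, and tends to $1$ at infinity. Expanding the other two expressions at zero, and noting that they are bounded, we get

$$\delta\ge C^{-1}\min(h^2,1),\qquad|E[R\xi]|+|E[R\xi^2]-h|\le C\min(h^2,h).$$

These estimates imply (3.2) with an absolute $L$. Thus (6.1) holds with $\varepsilon_0=K_0(L)$, and (6.2) follows from Lemma 2.2 as in (4.2). □

## References

ARMSTRONG, S. N. and ZEITOUNI, O. (2016). Local asymptotics for controlled martingales. *Ann. Appl. Probab.* **26** 1467–1494.

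BENTKUS, V. (2004). On Hoeffding's inequalities. *Ann. Probab.* **32** 1650–1673.

BERCU, B. and TOUATI, A. (2008). Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* **18** 1848–1869.

BOLTHAUSEN, E. (1982). Exact convergence rates in some martingale central limit theorems. *Ann. Probab.* **10** 672–688.

CABALLERO, M. E., FERNÁNDEZ, B. and NUALART, D. (1998). Estimation of densities and applications. *J. Theoret. Probab.* **11** 831–851.

DE LA PEÑA, V. H. (1999). A general class of exponential inequalities for martingales and ratios. *Ann. Probab.* **27** 537–564.

FAN, X., GRAMA, I. and LIU, Q. (2013). Cramér large deviation expansions for martingales under Bernstein's condition. *Stochastic Process. Appl.* **123** 3919–3942.

FAN, X., GRAMA, I. and LIU, Q. (2015). Exponential inequalities for martingales with applications. *Electron. J. Probab.* **20**, no. 1, 1–22.

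FAN, X. and WANG, S. (2019). Bernstein type inequalities for self-normalized martingales with applications. *Statistics* **53** 245–260.

HOWARD, S. R., RAMDAS, A., MCAULIFFE, J. and SEKHON, J. (2020). Time-uniform Chernoff bounds via nonnegative supermartingales. *Probab. Surv.* **17** 257–317.

PINELIS, I. (2006). On normal domination of (super)martingales. *Electron. J. Probab.* **11** 1049–1070.

ROBBINS, H. and SIEGMUND, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.* **41** 1410–1429.

ROST, H. (1971). The stopping distributions of a Markov process. *Invent. Math.* **14** 1–16.

TALAGRAND, M. (1995). The missing factor in Hoeffding's inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* **31** 689–702.
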